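# Robustness of learning-based policy iteration without controllability

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether learning-based policy iteration remains robust when the plant is too poorly controllable to be identified accurately. The algorithm, due to Cui and Jiang, averages $S$ repetitions of a noisy experiment and solves a discrete-time linear quadratic regulator problem for the resulting least-squares model. Under measurement noise, an accurate model can require exponentially many repetitions in the state dimension.

We attach a margin $\mu$ to every stationary ergodic exploration signal that is persistently exciting of all orders. If $\mu>0$ and the experiment is long enough, a number of repetitions depending only on $\mu$ and on norm bounds for the problem data makes every iterate stabilizing. The excess cost matrix is ultimately at most a multiple of $(I+SW)^{-1}$, where the controllability Gramian $W$ may be singular. The experiment may be unstable, provided that its eigenvalues avoid the unit circle and the unstable ones are geometrically simple. A finite-length bound is given for stabilized Gaussian experiments in steady state. If $\mu<0$, no such uniform number of repetitions exists. The case $\mu=0$ is left open. White noise has a positive margin, whereas every signal with a spectral line has a negative one.

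**Keywords** Policy iteration (PI) · Measurement noise · Persistent excitation · Least squares

## 1 Introduction

Policy iteration (PI) solves the linear quadratic regulator (LQR) problem by alternately evaluating and improving a feedback gain [1]. Both steps can be carried out from data [2], in which case they are subject to errors. The effect of small errors on PI and related methods is described by small-disturbance input-to-state stability [3–5].

Cui and Jiang [4] proposed a learning-based PI algorithm whose excitation condition involves only the exploration signal. For a controllable plant, Willems' fundamental lemma [6] reduces this condition to a rank test on a Hankel matrix. Disturbances and measurement noise are handled by repeating the experiment $S$ times and averaging, a device also used in [7]. For a fixed plant and experiment length, the learned model becomes exact as $S\to\infty$, and robustness follows [4, Theorem 3 and Corollary 1].

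This argument needs an accurate model. Other guarantees for data-driven LQR likewise assume a small parameter error [8], or data whose smallest singular value dominates the noise [7, 9, 10]. However, a large plant with few inputs has directions that the exploration signal barely reaches. Measurement noise biases least squares in those directions, and the bias can persist until $S$ is exponentially large (Remark 1). It can be removed by changing the estimator [11]. Our question is whether it harms the algorithm as it stands.

Two earlier ideas are relevant. The first, from identification for control, is that a biased model may still give a good controller [12]. The second is that least-squares models of stable systems are stable for white and suitable autoregressive inputs, though not for all inputs [13–16]. Those results rest on orthogonality and stationarity, as does our Lemma 5. They concern the open-loop stability of the model, whereas we need uniform bounds on the closed loop of the plant.

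The contributions are as follows. Firstly, we introduce a margin $\mu$ that depends only on the exploration signal, and give spectral tests for its sign. Secondly, for $\mu>0$ and long experiments satisfying Assumptions 1–3 below, we show that the required number of repetitions depends on neither controllability nor dimension. We also bound the loss in each direction of the state space. Finally, we show that this uniform robustness fails whenever $\mu<0$, even though the Hankel rank test is passed at every order.

Section 2 describes the algorithm and states the problem. The margin is introduced in Sect. 3, and the robustness analysis is carried out in Sect. 4. Section 5 gives examples, and Sect. 6 concludes.

**Notations** $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm or the $\ell^2$-norm of a sequence. $\|\cdot\|_\infty$ is the supremum of the operator norm over the unit circle. For complex random variables, $\langle f,g\rangle=\mathbb E f\bar g$ and $\|f\|_2^2=\langle f,f\rangle$. Inner products and projections act on random vectors componentwise. A star denotes the adjoint, except in the optimal quantities $V^*$ and $L^*$.

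## 2 Preliminaries and problem formulation

### 2.1 Discrete-time LQR

Consider the plant
$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,$$
with cost $\sum_{k\ge0}(x_k^\top Qx_k+u_k^\top Ru_k)$, where $Q,R\succ0$. A gain $L$ is stabilizing if $A_L=A-BL$ is Schur. Its cost matrix and controllability Gramian are then
$$V_L=\sum_{k\ge0}(A_L^k)^\top(Q+L^\top RL)A_L^k,\qquad W_L=\sum_{k\ge0}A_L^kBB^\top(A_L^k)^\top .$$
Let $L^*$ be the optimal gain and $V^*=V_{L^*}$. We also write
$$\Psi_L(z)=(zI-A_L)^{-1},\qquad G_L(z)=\Psi_L(z)B.$$
The corresponding quantities for a model $(\hat A,\hat B)$ or $(\tilde A,\tilde B)$ carry the same accent.

### 2.2 Learning-based policy iteration with averaged data

The data are generated by
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=x_k+v_k,\qquad u_k=-Fy_k+e_k, \tag{1}$$
where $e$ is the exploration signal, and $w_k\sim\mathcal N(0,\Sigma_w)$ and $v_k\sim\mathcal N(0,\Sigma_v)$ are all independent. The experiment of [4] is the case $F=0$.

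The experiment is repeated $S$ times with the same $x_0$ and $e$, and with independent noise. The averaged signals satisfy (1) with noise covariances $\Sigma_w/S$ and $\Sigma_v/S$. **From now on, all signals are these averages.** In particular,
$$y_{k+1}=A_Fy_k+Be_k+d_k,\qquad d_k=w_k+v_{k+1}-Av_k. \tag{2}$$
With $z_k=[y_k^\top,u_k^\top]^\top$, an experiment of length $N$ gives the model
$$[\hat A\ \ \hat B]=\Big(\sum_{k=0}^{N-1}y_{k+1}z_k^\top\Big)\Big(\sum_{k=0}^{N-1}z_kz_k^\top\Big)^{-1}. \tag{3}$$
This is the transpose of the matrix $\check\Lambda^S$ in [4], and [4, Procedure 6] takes the following form.

**Procedure 1** (Learning-based PI) *Start from a gain $L_0$ that stabilizes the plant.*

1. *Policy evaluation: solve $\hat V_i=\hat A_{L_i}^\top\hat V_i\hat A_{L_i}+Q+L_i^\top RL_i$.*
2. *Policy improvement: set $L_{i+1}=(R+\hat B^\top\hat V_i\hat B)^{-1}\hat B^\top\hat V_i\hat A$.*

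**Lemma 1** [1] *If $L_0$ stabilizes $(\hat A,\hat B)$, then so does every $L_i$. Moreover, $\hat V^*\preceq\hat V_{i+1}\preceq\hat V_i$ and $L_i\to\hat L^*$.*

### 2.3 Problem formulation

We do not assume controllability. The problem data are bounded by a single number $h\ge1$.

**Assumption 1** $\|A\|,\|B\|,\|F\|\le h$, $V_{L_0}\preceq hI$ and $\Sigma_w\succ0$. Each of $Q$, $R$ and $\Sigma_w+\Sigma_v$ lies between $h^{-1}I$ and $hI$.

**Assumption 2** $A_F$ has no eigenvalue on the unit circle, and each eigenvalue outside it has geometric multiplicity one.

**Assumption 3** The signal $e$ is stationary, ergodic and independent of the noise, with $\mathbb Ee_0e_0^\top=I$. It is persistently exciting of all orders: the second-moment matrix of $(e_1,\dots,e_l)$ is nonsingular for every $l$.

Assumption 2 always holds for $F=L_0$, and it holds for generic $A$ when $F=0$. The normalization in Assumption 3 is a choice of input coordinates.

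**Problem 1** *For which exploration signals is there a number of repetitions, depending on the plant only through $h$, beyond which a long experiment makes all iterates of Procedure 1 stabilizing with uniformly bounded cost?*

## 3 The margin of an exploration signal

Let $U$ be the unitary time shift on square-integrable random variables, so that $Ue_k=e_{k+1}$, and likewise for the noise. Let $\Pi$ be the orthogonal projection onto the span of the components of $e_0$. Let $\mathcal P$ be the set of finite complex linear combinations of the components of $e_{-1},e_{-2},\dots$

For $|\lambda|=1$ and $\eta=(U-\lambda)\xi$, define
$$\mathcal E_\lambda(\xi)=-2\operatorname{Re}\big[\bar\lambda\langle\eta,(I-\Pi)\xi\rangle\big]=\|\eta\|_2^2+2\operatorname{Re}\big[\bar\lambda\langle\Pi\eta,\xi\rangle\big]. \tag{4}$$
The two expressions agree because $U$ is unitary.

**Definition 1** The margin of $e$ is
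$$\mu=\inf\left\{\frac{\mathcal E_\lambda(\chi)}{\|(U-\lambda)\chi\|_2^2}\ :\ |\lambda|=1,\ 0\ne\chi\in\mathcal P\right\}.$$

The denominator is positive by Assumption 3. Some nonzero $\chi\in\mathcal P$ has $\Pi\chi=0$, so $\mu\le1$. For white noise, $\Pi\chi=0$ for all $\chi\in\mathcal P$, so $\mu=1$.

The next two lemmas give tests for the sign of $\mu$. Let $e_{j|0}$ be the projection of $e_j$ onto the closed span of the components of $e_0,e_{-1},\dots$

**Lemma 2** *Let Assumption 3 hold and $\sum_{j\ge1}(\mathbb E|e_{j|0}|^2)^{1/2}<\infty$. For $|\lambda|=1$, put*
$$\Phi(\lambda)=\sum_{j\in\mathbb Z}\lambda^j\,\mathbb Ee_je_0^\top,\qquad \theta=\sum_{j\ge1}\lambda^j(I-\Pi)e_{j|0},\qquad D(\lambda)=\mathbb E\,\theta\theta^*.$$
*Then $\mu>0$ if and only if $\Phi(\lambda)\succ D(\lambda)$ for all $\lambda$. Also, $\mu<0$ if and only if $\Phi(\lambda)-D(\lambda)$ has a negative eigenvalue for some $\lambda$.*

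**Proof** Let $\chi\in\mathcal P$, and write $\eta=(U-\lambda)\chi=a^\top e_0+\eta'$ with $\Pi\eta'=0$. The vectors $c_j=\mathbb E\chi e_j$ tend to zero, and $\mathbb E\eta e_j=c_{j-1}-\lambda c_j$. Telescoping gives
$$\lambda c_0=\sum_{j\ge1}\lambda^j\,\mathbb E\eta e_{j|0}=Ka+\mathbb E\eta'\theta,\qquad K=\sum_{j\ge1}\lambda^j\,\mathbb Ee_je_0^\top .$$
Since $\langle\Pi\eta,\chi\rangle=a^\top\bar c_0$ and $\Phi=I+K+K^*$, completing the square in (4) yields
$$\mathcal E_\lambda(\chi)=a^*(\Phi-D)a+\big\|\eta'+\overline{a^*\theta}\big\|_2^2. \tag{5}$$

For $\varphi\in U\mathcal P$, the set $(U-\lambda)\mathcal P$ contains $\varphi-J^{-1}\sum_{j=0}^{J-1}\lambda^jU^{-j}\varphi$. This tends to $\varphi$ as $J\to\infty$, because the correlations of $e$ are summable. Hence $(U-\lambda)\mathcal P$ is dense in the closure of $U\mathcal P$. For any $a$, we can therefore approach the pair $(a,\eta')$ that makes the last term of (5) vanish.

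Both claims now follow from (5), the identity $\|\eta\|_2^2=|a|^2+\|\eta'\|_2^2$, and the continuity of $\Phi$ and $D$. □

Here $\Phi$ is the spectral density of $e$. The matrix $D$ measures what the older past adds to the forecast made from the present value alone.

**Lemma 3** *Let Assumption 3 hold. If the spectral measure of $e$ has an atom, then $\mu=-\infty$.*

**Proof** There are $|\lambda|=1$ and $b\in\mathbb C^m$ for which the projection $\varphi$ of $b^\top e_0$ onto $\ker(U-\lambda)$ is nonzero. By the mean ergodic theorem, $\varphi=\lim_J J^{-1}\sum_{j=1}^J\lambda^jb^\top e_{-j}$, so $\varphi$ lies in the closure of $\mathcal P$. Also $g=\Pi\varphi\ne0$, because $\langle b^\top e_0,\varphi\rangle=\|\varphi\|_2^2$.

Take $\chi=U^{-1}g-t\bar\lambda\varphi$ with $t>0$. Then $\eta=g-\lambda U^{-1}g$ is nonzero and does not depend on $t$, and $2\operatorname{Re}\langle\eta,g\rangle=\|\eta\|_2^2$. By (4),
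$$\mathcal E_\lambda(\chi)=\mathcal E_\lambda(U^{-1}g)-t\|\eta\|_2^2.$$
Let $t\to\infty$, approximating each $\chi$ from $\mathcal P$. □

## 4 Robustness analysis of learning-based policy iteration

Assumptions 1–3 are in force in Sects. 4.1–4.3. There, $C>0$, $c>0$ and $\rho\in(0,1)$ denote constants that depend only on $h$ and $\mu$ and may change from line to line.

Two elementary bounds will be used for both the plant and the model. If $V_L\preceq\beta I$, then $A_L^\top V_LA_L\preceq(1-\frac1{\beta h})V_L$, and hence
$$\|L\|^2\le\beta h,\qquad \|A_L^k\|^2\le\beta h\Big(1-\frac1{\beta h}\Big)^k. \tag{6}$$
This also bounds $\|\Psi_L\|_\infty$. Conversely, for any stabilizing $L$, Parseval's identity gives
$$V_L\preceq h(1+\|L\|^2)\|\Psi_L\|_\infty^2I. \tag{7}$$

### 4.1 The learned model

Let the rows of a real matrix $P$ be a basis of the stable left invariant subspace of $A_F$. Thus $PA_F=A_sP$ with $A_s$ Schur. We take $P=I$ when $A_F$ is Schur. The steady state of $Py_k$ is
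$$y_k^s=\sum_{j\ge1}A_s^{j-1}P(Be_{k-j}+d_{k-j}).$$
Put $s_k=[(y_k^s)^\top,e_k^\top]^\top$ and $\Sigma=\mathbb Es_0s_0^\top$. The term $P(w_{-1}+v_0)$ in $y_0^s$ is independent of the other terms and of $e_0$, so $\Sigma\succ0$.

The following lemma identifies the limit of the model. The normalization of the explosive modes in its proof is classical [17].

**Lemma 4** *As $N\to\infty$, the model (3) converges almost surely to the pair $(\tilde A,\tilde B)$ defined by*
$$[\tilde A_F-A_F\ \ \ \tilde B-B]=\mathbb E[d_0s_0^\top]\,\Sigma^{-1}\operatorname{diag}(P,I). \tag{8}$$

**Proof** By (2), $[\hat A_F-A_F\ \ \hat B-B]$ is the sample regression coefficient of $d_k$ on $(y_k,e_k)$. Complete $P$ by a basis $P_u$ of the unstable left invariant subspace, with $P_uA_F=A_uP_u$. Almost surely,
$$A_u^{-k}P_uy_k\to\zeta=P_uy_0+\sum_{j\ge0}A_u^{-j-1}P_u(Be_j+d_j).$$
The vector $\zeta$ has a density because $\Sigma_w\succ0$. By Assumption 2, it is almost surely a cyclic vector of $A_u$.

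Replace the regressor $P_uy_k$ by $y_k^u=\sqrt N A_u^{-N}P_uy_k$. Its sample second moment converges to
$$\sum_{j\ge1}A_u^{-j}\zeta\zeta^\top(A_u^{-j})^\top\succ0.$$
Its sample cross moments with $s_k$ and $d_k$ tend to zero. Indeed, $\sum_{k<N}|y_k^u|=O(\sqrt N)$, while a stationary square-integrable sequence has maximum $o(\sqrt N)$ over $0\le k<N$ almost surely.

The difference $Py_k-y_k^s$ decays geometrically and does not affect the limits. The sample moments of $(s_k,d_k)$ converge by the ergodic theorem. Hence the coefficient of $(Py_k,e_k)$ tends to $\mathbb E[d_0s_0^\top]\Sigma^{-1}$, and that of $y_k^u$ tends to zero. Since $\sqrt NA_u^{-N}\to0$, so does that of $P_uy_k$. □

The error (8) need not be small. The next lemma, on which the analysis rests, shows that it is small along the sinusoidal trajectories of the model.

**Lemma 5** *Let $\mu>0$. For $|\lambda|=1$, $x\in\mathbb C^n$ and $u\in\mathbb C^m$, put*
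$$f=(\lambda I-\tilde A)x-\tilde Bu,\qquad \delta=(\tilde A-A)x+(\tilde B-B)u.$$
*Then*
$$|\delta|\le\frac{2h^2}{\mu}\Big(|f|+\frac{|u+Fx|}{\sqrt S}\Big). \tag{9}$$

**Proof** Let $a=u+Fx$. Since $\Sigma\succ0$, there is a unique linear combination $g$ of the components of $s_0$ with
$$\langle y_0^s,g\rangle=Px,\qquad \langle e_0,g\rangle=a.$$
It has the form $g=(I-\Pi)\xi+a^*e_0$, where $\xi=p^*y_0^s$ for some vector $p$. Put $\ell=P^\top p$ and $\eta=(U-\lambda)\xi$. By (8) and the definition of $d_0$,
$$\delta=\langle d_0,g\rangle=-A\Sigma_v\ell/S. \tag{10}$$

Since $y_1^s=A_sy_0^s+P(Be_0+d_0)$, we have
$$\langle y_1^s-\lambda y_0^s,g\rangle=P(Ax+Bu+\delta-\lambda x)=-Pf.$$
Thus $\langle\eta,(I-\Pi)\xi\rangle=-\ell^*f-\langle\eta,a^*e_0\rangle$, and (4) gives
$$\mathcal E_\lambda(\xi)\le2|\ell||f|+2|a|\|\eta\|_2. \tag{11}$$

Write $\xi=\chi+\nu$, with $\chi$ in the closure of $\mathcal P$ and $\nu$ in the closed span of the noise. The latter space is invariant under $U$ and orthogonal to every $e_j$. As $\mu\le1$,
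$$\mathcal E_\lambda(\xi)=\mathcal E_\lambda(\chi)+\|(U-\lambda)\nu\|_2^2\ge\mu\|\eta\|_2^2. \tag{12}$$

Finally, $\eta$ is the sum of $\ell^*(w_0+v_1)$ and a term independent of it. Hence $S\|\eta\|_2^2\ge\ell^*(\Sigma_w+\Sigma_v)\ell$. Together with (10), this gives
$$|\ell|\le\sqrt{hS}\,\|\eta\|_2,\qquad |\delta|\le h^{3/2}\|\eta\|_2/\sqrt S.$$
By (11) and (12), $\mu\|\eta\|_2\le2\sqrt{hS}\,|f|+2|a|$, and (9) follows. □

We say that a model $(\hat A,\hat B)$ *matches the plant at $L$* if $A_L$ and $\hat A_L$ are Schur and
$$\|L\|+\|\Psi_L\|_\infty+\|\hat\Psi_L\|_\infty\le C,\qquad \|G_L-\hat G_L\|_\infty\le C/\sqrt S. \tag{13}$$
By the maximum principle, these bounds then hold for all $|z|\ge1$.

**Lemma 6** *If $\mu>0$ and $S\ge C$, then $(\tilde A,\tilde B)$ matches the plant at $L_0$.*

**Proof** By (6), $\|L_0\|+\|\Psi_{L_0}\|_\infty\le C$. Apply Lemma 5 with $u=b-L_0x$, where $b\in\mathbb C^m$. Then
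$$f=(\lambda I-\tilde A_{L_0})x-\tilde Bb,\qquad x-G_{L_0}(\lambda)b=\Psi_{L_0}(\lambda)(f+\delta).$$
Therefore
$$|x-G_{L_0}(\lambda)b|\le C|f|+C(|b|+|x|)/\sqrt S. \tag{14}$$
For $b=0$ and $S\ge C$, this gives $|x|\le C|(\lambda I-\tilde A_{L_0})x|$. So $\tilde A_{L_0}$ has no eigenvalue on the unit circle, and $\|\tilde\Psi_{L_0}\|_\infty\le C$.

Now replace $(\Sigma_w,\Sigma_v)$ by $(\Sigma_w+(1-t)\Sigma_v,\ t\Sigma_v)$ for $t\in[0,1]$. Assumption 1 is preserved. The model (8) depends continuously on $t$ and equals the plant at $t=0$. No eigenvalue of $\tilde A_{L_0}$ meets the circle as $t$ varies, so $\tilde A_{L_0}$ is Schur at $t=1$.

Lastly, take $x=\tilde G_{L_0}(\lambda)b$, for which $f=0$. Then (14) gives first $|x|\le C|b|$, and next $\|\tilde G_{L_0}-G_{L_0}\|_\infty\le C/\sqrt S$. □

### 4.2 The learned policies

Let $W=W_{L_0}$. The following lemma extends the match to a whole sublevel set of the model.

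**Lemma 7** *Suppose that $(\hat A,\hat B)$ matches the plant at $L_0$ and $S\ge C$. Let $L$ stabilize the model, with $\hat V_L\preceq\hat V_{L_0}$. Then the model matches the plant at $L$, and $W\preceq CW_L$.*

**Proof** By (7), $\hat V_{L_0}\preceq CI$, so (6) gives $\|L\|+\|\hat\Psi_L\|_\infty\le C$. Also $\|\hat B\|\le\|\hat G_{L_0}\|_\infty\le C$. Put
$$\Delta L=L-L_0,\qquad M=I+\Delta L\,G_{L_0},\qquad \hat M=I+\Delta L\,\hat G_{L_0}.$$
On $|z|\ge1$, the inverse $\hat M^{-1}=I-\Delta L\,\hat G_L$ is bounded by $C$, and $\|M-\hat M\|\le C/\sqrt S$. Hence $M$ is invertible there, with $\|M^{-1}-\hat M^{-1}\|\le C/\sqrt S$.

Since $\det(zI-A_L)=\det(zI-A_{L_0})\det M(z)$, the matrix $A_L$ is Schur. The identities
$$G_L=G_{L_0}M^{-1},\qquad \hat G_L=\hat G_{L_0}\hat M^{-1},\qquad \Psi_L=(I-G_L\Delta L)\Psi_{L_0}$$
give (13). The first of them and Parseval's identity give $W\preceq\|M\|_\infty^2W_L$. □

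The next lemma converts the match into a bound on the cost.

**Lemma 8** *Under the conditions of Lemma 7,*
$$V_L-V^*\preceq C\|\hat V_L-\hat V^*\|\,I+C(I+SW)^{-1}.$$

**Proof** Put $X=V_L-V^*$, $\hat X=\hat V_L-\hat V^*$ and $|x|_X=(x^\top Xx)^{1/2}$. By Lemma 7 and (7), $X\preceq CI$ and $\hat X\preceq CI$.

Drive the plant by $u_k=b_k-Lx_k$ with $b\in\ell^2(\mathbb Z)$, and observe $(Q^{1/2}x_k,R^{1/2}u_k)$ for $k\ge0$. Let $H$ and $T$ be the maps to this output from the inputs supported on $k<0$ and on $k\ge0$, respectively. If a past input $b$ reaches the state $x_0$, then
$$x_0^\top V_Lx_0=\|Hb\|^2,\qquad x_0^\top V^*x_0=\min_{b'}\|Hb+Tb'\|^2.$$
We have $cI\preceq T^*T\preceq CI$, where the lower bound follows from $b_k=u_k+Lx_k$. Hence $|x_0|_X=\|(T^*T)^{-1/2}T^*Hb\|$, which lies between $c\|T^*Hb\|$ and $C\|T^*Hb\|$.

The same holds for the model, in which $b$ reaches a state $\hat x_0$. By (13),
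$$\|T^*H-\hat T^*\hat H\|\le C/\sqrt S,\qquad |x_0-\hat x_0|\le C\|b\|/\sqrt S.$$
Consequently,
$$|x_0|_X\le C|\hat x_0|_{\hat X}+\frac{C\|b\|}{\sqrt S}\le C\|\hat X\|^{1/2}|x_0|+\frac{C\|b\|}{\sqrt S}. \tag{15}$$

Given $x\in\mathbb R^n$, take $x'=(I+SW_L)^{-1}x$ and $b_{-j}=SB^\top(A_L^{j-1})^\top x'$ for $j\ge1$. This input reaches $x_0=SW_Lx'=x-x'$, and
$$|x_0|\le|x|,\qquad |x'|^2+\|b\|^2/S=x^\top(I+SW_L)^{-1}x.$$
Combine $|x|_X\le C|x'|+|x_0|_X$ with (15). The claim follows, since $W\preceq CW_L$ implies $(I+SW_L)^{-1}\preceq C(I+SW)^{-1}$. □

We can now state the main result.

**Theorem 1** *Let Assumptions 1–3 hold and $\mu>0$. There are $S^*$, $C$ and $\rho\in(0,1)$, depending only on $h$ and $\mu$, with the following property. For each $S\ge S^*$, almost surely for all sufficiently large $N$, Procedure 1 is well defined, every $L_i$ stabilizes the plant, and*
$$V_{L_i}-V^*\preceq C\rho^iI+C(I+SW)^{-1},\qquad i\ge0. \tag{16}$$
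*In particular, $V_{L_i}\preceq CI$ and $\|B^\top(V_{L_i}-V^*)B\|\le C(\rho^i+1/S)$.*

**Proof** By Lemmas 4 and 6, after enlarging $C$, the model (3) matches the plant at $L_0$ for all large $N$. By Lemma 1, Lemmas 7 and 8 apply to every $L_i$. It remains to bound $\hat V_i-\hat V^*$.

Write $\hat A_\circ=\hat A-\hat B\hat L^*$. Since $\hat V_{i+1}\preceq\hat V_i$ and $L_{i+1}$ is greedy for $\hat V_i$,
$$\hat V_{i+1}\preceq Q+L_{i+1}^\top RL_{i+1}+\hat A_{L_{i+1}}^\top\hat V_i\hat A_{L_{i+1}}\preceq Q+(\hat L^*)^\top R\hat L^*+\hat A_\circ^\top\hat V_i\hat A_\circ.$$
Thus $\hat V_{i+1}-\hat V^*\preceq\hat A_\circ^\top(\hat V_i-\hat V^*)\hat A_\circ$. As $\hat V^*\preceq\hat V_0\preceq CI$, (6) gives $\|\hat V_i-\hat V^*\|\le C\rho^i$. This proves (16). The last assertion uses $W\succeq BB^\top$. □

**Remark 1** Theorem 1 applies far outside the regime of accurate models used in [4, 7–10]. The first $\lfloor(n-1)/m\rfloor$ terms of $W$ have total rank less than $n$. By (6), every plant satisfying Assumption 1 therefore has
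$$\lambda_{\min}(W)\le C\rho^{\lfloor(n-1)/m\rfloor}.$$
Take $F=L_0$ and white $e$, and suppose that the singular values of $A\Sigma_v$ are at least $1/h$. Then (8) reads $\tilde A_F-A_F=-A\Sigma_v\Sigma_y^{-1}/S$, where the steady-state covariance of $y$ satisfies $\Sigma_y\preceq W+CI/S$. Hence
$$\|\tilde A_F-A_F\|\ge\frac{c}{1+S\lambda_{\min}(W)}.$$
The parameter error remains of order one until $S$ is exponential in $n/m$, whereas $S^*$ depends on neither $n$ nor $m$.

**Remark 2** The limit $\hat L^*$ is the certainty-equivalent gain and does not depend on $L_0$. To analyze it, one may take $L_0=L^*$ in Theorem 1. It is thus stabilizing with $V^*\preceq hI$ in place of $V_{L_0}\preceq hI$, even if no stabilizing gain is known.

### 4.3 Experiments of finite length

The length $N$ in Theorem 1 may depend on the plant. For stabilized Gaussian experiments, we now show that it hides no dependence on controllability.

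We use the following form of [18, Proposition 2.4]. If a centered stationary scalar Gaussian process has spectral density at most $\beta$, then its sample second moment over $N$ steps deviates from its mean by more than $\beta t$ with probability at most $2\exp(-c_0N\min\{t,t^2\})$. Here $c_0$ is absolute, and spectral densities are normalized as in Lemma 2.

**Theorem 2** *In addition to the hypotheses of Theorem 1, suppose that $F=L_0$, that $e$ is centered Gaussian with spectral density between $h^{-1}I$ and $hI$, and that each run is recorded in steady state. Let $\epsilon\in(0,1)$. If $S\ge\max\{S^*,3\}$ and*
$$N\ge C\big(n+m+\log(1/\epsilon)\big)\log^3S,$$
*then the conclusions of Theorem 1 hold with probability at least $1-\epsilon$.*

**Proof** It suffices to show that (3) matches the plant at $F=L_0$. Here $P=I$. The lower bounds on the spectral density and on $\Sigma_w+\Sigma_v$ give
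$$\Sigma\succeq h^{-1}\operatorname{diag}(W+I/S,\ I).$$
Split the impulse response of $G_F$ after $l=\lceil C\log S\rceil$ terms. By (6) and the Cauchy–Schwarz inequality, on the unit circle,
$$|\ell^*G_F|\le\sqrt l\,(\ell^*W\ell)^{1/2}+C|\ell|/\sqrt S\qquad\text{for all }\ell\in\mathbb C^n.$$
Therefore
$$\Big\|\Sigma^{-1/2}\begin{bmatrix}G_F\\I\end{bmatrix}\Big\|_\infty^2\le C\log S. \tag{17}$$

Let $r_k=d_k-\mathbb E[d_0s_0^\top]\Sigma^{-1}s_k$, which is orthogonal to $s_k$. The spectral densities of $d$ and of the noise part of $y$ are at most $CI/S$, and $\|\mathbb E[d_0s_0^\top]\Sigma^{-1/2}\|\le C/\sqrt S$. By (17), the process $(\Sigma^{-1/2}s_k,\sqrt S\,r_k)$ has spectral density at most $C(\log S)I$.

Fix a small $\kappa\in(0,1/2)$, depending only on $h$ and $\mu$. Apply the concentration bound with $t=c\kappa(\log S)^{-3/2}$ on a $1/4$-net of the unit sphere having at most $9^{2n+m}$ points. With probability at least $1-\epsilon$, the sample second moment of the above process is within $\kappa/\sqrt{\log S}$ of its mean.

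The matrix $\Delta=[\hat A_F-\tilde A_F\ \ \hat B-\tilde B]$ is the sample regression coefficient of $r_k$ on $s_k$. On the above event,
$$\|\Delta\Sigma^{1/2}\|\le\frac{2\kappa}{\sqrt{S\log S}},\qquad\text{and hence}\qquad\|\Delta\|\le C\kappa.$$
For small $\kappa$, Lemma 6 and a Neumann series on $|z|\ge1$ show that $\hat A_F$ is Schur with $\|\hat\Psi_F\|_\infty\le C$. Finally,
$$\hat G_F-\tilde G_F=\hat\Psi_F\,\Delta\left(\begin{bmatrix}G_F\\I\end{bmatrix}+\begin{bmatrix}\tilde G_F-G_F\\0\end{bmatrix}\right),$$
which has norm at most $C/\sqrt S$ by (17) and Lemma 6. □

### 4.4 Loss of robustness for a negative margin

In this subsection, $F=L_0=0$, $Q=I$, $R=I$, and $A$ is Schur. The limit model is then the coefficient of the orthogonal projection of $y_1$ on $(y_0,e_0)$ in steady state. This coefficient is defined and continuous in $(A,B,\Sigma_w,\Sigma_v)$ whenever $\Sigma\succ0$, even for singular noise covariances.

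**Lemma 9** *Let Assumption 3 hold and $\mu<0$. There are a controllable pair $(A,B)$ with $A$ Schur, and $\Sigma_w,\Sigma_v\succ0$, such that for $S=1$ the matrix $\tilde A$ has spectral radius greater than one.*

**Proof** Choose $\lambda$ and $\chi_k=\sum_{j=1}^lc_j^\top e_{k-j}$ with $\mathcal E_\lambda(\chi_0)<0$. By continuity, $\lambda$ can be taken nonreal. For $\gamma\in(0,1)$ and $\tau>0$, let
$$\zeta_{k+1}=\gamma\lambda\zeta_k+\sqrt{1-\gamma^2}\,\omega_k,\qquad \xi_{k+1}=\zeta_k+\tau\chi_{k+1},$$
where $\omega$ is circular complex Gaussian white noise of unit variance, independent of $e$. Take as states $e_{k-1},\dots,e_{k-l+1}$ and the real and imaginary parts of $\zeta_k$ and $\xi_k$. This is a real plant with a Schur state matrix, input $e$ and disturbance $\omega$.

Put $\Xi_k=[\xi_k,\bar\xi_k]^\top$. In the projection of $\Xi_1$ on $(\Xi_0,e_0)$, the coefficient of $\Xi_0$ is $\Gamma_1\Gamma_0^{-1}$, where
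$$\Gamma_j=\mathbb E\big[\Xi_j((I-\Pi)\Xi_0)^*\big]=\gamma^j\operatorname{diag}(\lambda^j,\bar\lambda^j)+\tau^2X_j.$$
The matrices $X_j$ do not depend on $\gamma$ or $\tau$, and $(X_j)_{11}=\langle\chi_j,(I-\Pi)\chi_0\rangle$.

Set $\gamma=1$ in this formula. Since $\lambda\ne\bar\lambda$, the matrix $\Gamma_1\Gamma_0^{-1}$ has an eigenvalue
$$\lambda+\tau^2\langle(U-\lambda)\chi_0,(I-\Pi)\chi_0\rangle+O(\tau^4),$$
with squared modulus $1-\tau^2\mathcal E_\lambda(\chi_0)+O(\tau^4)$. Fix a small $\tau$, and then $\gamma<1$ close to one, so that this eigenvalue lies outside the unit circle.

Now measure $\xi$ exactly, and measure the other states with noise covariance $\sigma^2I$. Divide the latter measurements by $\sigma$. As $\sigma\to\infty$, all second moments converge to those of a process in which these measurements are white and independent of $(\xi,e)$. Hence $\tilde A$ is similar to a matrix that converges to $\operatorname{diag}(0,\Gamma_1\Gamma_0^{-1})$.

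Fix $\sigma$ so large that the spectral radius of $\tilde A$ exceeds one. This persists under a small perturbation that keeps $A$ Schur and makes $(A,B)$ controllable and both covariances positive definite. □

The following theorem is the converse of Theorem 1.

**Theorem 3** *Let Assumption 3 hold and $\mu<0$, and take $(A,B,\Sigma_w,\Sigma_v)$ from Lemma 9. The plants $(A,tB/\sqrt S)$, with $t\in(0,1]$ and $S\ge1$, are controllable and satisfy Assumptions 1 and 2 with a common $h$. There is $c>0$ such that the following hold for every number $S$ of repetitions.*

1. *For $t=1$, almost surely for all large $N$, the gain $L_0=0$ does not stabilize the model, and every gain that does has norm at least $c\sqrt S$.*
2. *For some $t\in(0,1)$ depending on $S$, almost surely for all large $N$, the gain $L_0=0$ stabilizes the model, but $\|L_1\|\ge c\sqrt S$.*

*Each of these large gains either destabilizes the plant or has a cost matrix of norm at least $c^2S$.*

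**Proof** The matrix $V_{L_0}$ does not depend on the input matrix, so a common $h$ exists. Let $(A_t,B_t)$ be the limit model of $(A,tB)$ for one repetition. By scaling the state, the limit model of $(A,tB/\sqrt S)$ for $S$ repetitions is $(A_t,B_t/\sqrt S)$.

The spectral radius of $A_1$ exceeds one. Hence there is $c>0$ such that $A'-B'K$ is not Schur whenever $\|K\|<c$ and $(A',B')$ is close to $(A_1,B_1)$. Taking $K=L/\sqrt S$ and using Lemma 4 proves statement 1.

For statement 2, consider the plant $(A,tB)$ with one repetition, and write
$$y_1=A_ty_0+B_te_0+r.$$
The residual $r$ is orthogonal to $(y_0,e_0)$, and $\Sigma_r=\mathbb Err^\top\succeq\Sigma_w+\Sigma_v\succ0$. At $t=0$, $y$ is orthogonal to $e$. Then $B_0=0$ and $\Sigma_y=A_0\Sigma_yA_0^\top+\Sigma_r$, so $A_0$ is Schur.

Let $\bar t\in(0,1)$ be the first value at which $A_t$ has spectral radius one, and put $(\bar A,\bar B)=(A_{\bar t},B_{\bar t})$. As $t\uparrow\bar t$, the norm of $Y_t=\sum_{k\ge0}(A_t^k)^\top A_t^k$ tends to infinity. Along a subsequence, $Y_t/\|Y_t\|\to Y$, where
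$$Y\succeq0,\qquad Y\ne0,\qquad \bar A^\top Y\bar A=Y.$$

We claim that $\bar B^\top Y\bar A\ne0$. The last identity shows that $\bar A^\top$ maps the range of $Y$ bijectively onto itself. So $\bar A^\top Y\bar B=0$ would give $Y\bar B=0$. It would follow that
$$\mathbb Ey_1^\top Yy_1=\mathbb Ey_0^\top Yy_0+\operatorname{Tr}(Y\Sigma_r),$$
which contradicts stationarity. This proves the claim, and shows that $\bar B^\top Y\bar B\ne0$ as well.

For $t<\bar t$, the first iterate for the limit model $(A_t,B_t/\sqrt S)$ is
$$L_1=\sqrt S\,(SI+B_t^\top Y_tB_t)^{-1}B_t^\top Y_tA_t.$$
Along the subsequence,
$$\frac{\|L_1\|}{\sqrt S}\ge\frac{\|B_t^\top Y_tA_t\|}{S+\|B_t^\top Y_tB_t\|}\longrightarrow\frac{\|\bar B^\top Y\bar A\|}{\|\bar B^\top Y\bar B\|}>0.$$
This limit does not depend on $S$. Decrease $c$ below half of it, choose $t$ far enough along the subsequence, and apply Lemma 4 to obtain statement 2.

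The final assertion follows from $V_L\succeq L^\top L$. □

**Remark 3** The plants in Theorem 3 have a fixed dimension, but their input matrices shrink as $S$ grows. What fails is uniformity over the plants, so there is no conflict with [4, Corollary 1], which concerns one fixed plant. If $e$ is replaced by white noise, Theorem 1 bounds the costs uniformly on this same family for $S\ge S^*$.

## 5 Examples

The examples in this section are worked out in closed form.

### 5.1 Margins of some exploration signals

For a stable first-order vector autoregression with nonsingular innovation covariance, $e_{j|0}=\Pi e_j$. Then $D=0$ and $\Phi\succ0$, so $\mu>0$ by Lemma 2.

Next, let $e_k$ be proportional to $\nu_k+b\nu_{k-1}$, where $\nu$ is scalar Gaussian white noise and $|b|<1$. Up to a common factor,
$$\Phi(\lambda)=|1+b\lambda|^2,\qquad D(\lambda)=\frac{b^4}{1+b^2}.$$
By Lemma 2, $\mu$ has the sign of $1-2|b|+2b^2-2|b|^3$, which changes at $|b|\approx0.648$. For $b=0.7$, the spectral density is bounded away from zero, yet Theorem 3 applies.

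Finally, by Lemma 3, adding an arbitrarily weak sinusoid with a random phase, or a constant offset, to white noise changes its margin from $1$ to $-\infty$, provided that the sum satisfies Assumption 3.

### 5.2 Sharpness of the ultimate bound

Consider the controllable plant
$$x_1^+=x_2+u_1,\qquad x_2^+=x_3/\sqrt S,\qquad x_3^+=u_2,$$
with identity weights and noise covariances, $F=L_0=0$, and white $e$. Here
$$(I+SW)^{-1}=\operatorname{diag}\Big(\frac1{S+2},\ \frac12,\ \frac1{S+1}\Big).$$
The five regressors are uncorrelated in steady state. The limit model therefore has the same zero pattern as the plant, and its first equation is
$$x_1^+=\alpha x_2+u_1,\qquad 1-\alpha=\frac1{3+1/S}\ge\frac14.$$
For this model, every iterate with $i\ge1$ is the policy $u_1=-\alpha x_2/2$, $u_2=0$. On the plant,
$$V_{L_i}-V^*=\frac{(1-\alpha)^2}{2}\operatorname{diag}\Big(0,1,\frac1S\Big)\succeq\frac1{32}\operatorname{diag}\Big(0,1,\frac1S\Big).$$
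Thus the last term of (16) is attained up to a constant, both in the weakly reachable direction $x_2$ and in the directly actuated direction $x_3$.

## 6 Conclusion

We have studied learning-based PI when averaging leaves a model error of order one. Under Assumptions 1–3 and for long experiments, a positive margin of the exploration signal makes the required number of repetitions independent of controllability and dimension. The remaining loss is bounded by a multiple of $(I+SW)^{-1}$. A negative margin rules out such a uniform guarantee. The case $\mu=0$, experiments that violate Assumption 2, and finite-length bounds for unstable experiments are not settled here.
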